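# On the Optimal Error of Pipeline Analog In-memory Training with Rank-one Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory computing (AIMC) accelerators train neural networks by writing outer products into resistive arrays, which respond asymmetrically to these rank-updates. Wu et al. showed that pipelined Analog SGD converges up to an asymptotic error $\sigma^2\rho^2/(1-\rho^2)$, where $\sigma^2$ is the gradient variance and $\rho$ is the saturation degree. This error decreases with neither the number $B$ of micro-batches nor the number $K$ of iterations. This paper studies how far it can be reduced by choosing the rank-updates differently, for $\rho\le1/3$.

We give an algorithm that writes only to the rows and columns on which all micro-batches vote for the same sign. On smooth non-convex multi-layer problems, its asymptotic error is at most $\Gamma^2\tanh^2(\operatorname{artanh}(\rho)/B)$, where $\Gamma$ is the full-scale norm of the gradient. This is of order $B^{-2}$, whereas the bound for exact digital averaging is of order $B^{-1}$. A matching lower bound, including the constant, holds for all small-step algorithms that treat neurons and signs symmetrically. For this class, the optimal dimension-free error after $K$ iterations is $\Theta(\Gamma^2/\min\{B,\log K\}^2)$. A logarithmic barrier also holds for every algorithm that wears the cells evenly, even with unlimited memory and read access.

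## I. Introduction

Much of the cost of training a deep network comes from moving weights between memory and processors. AIMC accelerators avoid this cost by storing each weight as a conductance in a crossbar array and computing where it is stored.

**The promise of rank-updates.** The gradient of one sample at one layer is an outer product. A crossbar applies an outer product to all of its cells at once, by driving its rows and columns [3]. The work is linear in the width of the array. A general matrix has to be written one row at a time.

**The price of asymmetry.** When an increment $\Delta$ is requested, a device with dynamic range $[-\tau,\tau]$ performs

$$W\leftarrow W+\Delta-\tfrac1\tau|\Delta|\odot W. \tag{1}$$

Wu et al. [1] analyzed pipeline training under (1). Assuming $\|W_k\|_\infty\le\rho\tau$, they proved for the synchronous pipeline that

$$E_K:=\frac1K\sum_{k<K}\mathbb E\|\nabla f(W_k)\|^2\le O\Big(\sqrt{\tfrac{\sigma^2}{BK}}\Big)+\sigma^2S,\qquad S=\frac{\rho^2}{1-\rho^2}. \tag{2}$$

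Their asynchronous pipeline has essentially the same asymptotic error, and their complexity bounds measure the time needed to approach it.

**An unused mini-batch.** The synchronous pipeline holds $B$ outer products before it writes. It then writes them separately, so their noise does not cancel inside $|\Delta|$. Averaging them digitally would give the error $\sigma^2S/B$, but the average is no longer of rank one. This raises the question:

> *How small can the error become if every write must remain a rank-update?*

### A. Main results

There are three difficulties. **T1)** A rank-update cannot treat cells individually, so it cannot filter the gradient entry by entry. **T2)** A nonlinear filter biases the update, and an exact error constant requires a descent inequality with no slack. **T3)** The loss sees only a few linear measurements of a wide array. A lower bound must therefore exclude every matrix with small loss, rather than one target matrix.

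Write $T_B(\rho):=\tanh(\operatorname{artanh}(\rho)/B)$, which lies between $\rho/B$ and $\operatorname{artanh}(\rho)/B$.

| Method | Rank-updates per mini-batch | Asymptotic error |
|---|---|---|
| Synchronous Analog SGD [1] | $B$ | $\le\sigma^2S$ |
| Digital averaging | not of rank one | $\le\sigma^2S/B$ |
| Unanimous vote [Thm. 1] | $1$ | $\le\Gamma^2T_B(\rho)^2$ |
| Any symmetric small-step algorithm [Thm. 3] | any | $\ge\Gamma^2T_B(\rho)^2$ |

*Table I. Worst-case asymptotic errors. One can always take $\sigma\le\Gamma$. On the instances of Theorem 3, the two agree within a factor $\sqrt{1-\rho^2}$.*

The contributions are as follows.

**C1)** We determine the optimal asymptotic error for each batch size, including its constant (Theorems 1 and 3).

**C2)** Under the assumptions of [1], we remove the asymptotic error using one array per layer and one rank-update per iteration. The rate is $O(\sigma^2\rho^2/\log^2K)$ and does not depend on the width (Theorem 2).

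**C3)** We prove that the logarithmic rate is optimal for symmetric algorithms (Theorem 4). Arbitrary algorithms with balanced wear cannot even beat $1/\log K$ (Theorem 5).

### B. Prior art

**Gradient-based training on AIMC accelerators.** The closest lower bound is in [2], which shows that an error of order $\sigma^2S$ is unavoidable for plain Analog SGD. Tiki-Taka [2], [4] and Residual Learning [5] remove the error with a second array, and [5] proves a lower bound in terms of a hardware condition number. These analyses transfer a full matrix between the arrays at every iteration and do not count rank-updates. Low-rank compression of the batch gradient is proposed in [6], [7]. Direct rank-updates are compared empirically with digital accumulation in [8]. We know of no earlier work that determines the optimal error over the choice of rank-updates.

**Amplification and rectangle bounds.** Amplifying a bias by intersecting random rectangles is the idea behind Lovett's bound for low-rank matrices [9]. Our projected votes use Rothvoß's hyperplane version of it [10]. The likelihood-ratio argument for Theorem 3 follows Hellman and Cover [11]. Lemma 4 combines hypercontractivity [12] with symmetrization in the spirit of Razborov [13]. Lemma 5 is a variant of the correlation inequality of Chakrabarti and Regev [14], and we prove it directly.

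## II. Analog Training with Rank-updates

This section defines the error measure, the class of algorithms, and the proposed update.

### A. Training problem and error measure

We minimize $f(W)=\mathbb E_\xi f(W;\xi)$ over the weights of an $M$-layer network. As in [1], a micro-batch is one sample, and its gradient at layer $m$ is $\delta^{(m)}\otimes x^{(m)}$. A *rank-update* applies (1) to one layer with $\Delta=a\otimes a'$ and $\|\Delta\|_\infty\le\tau$. With $w=W/\tau$ and $z=\Delta/\tau$, each cell evolves by $w\mapsto(1-|z|)w+z$ and stays in $[-1,1]$. The norm $\|\cdot\|$ is Euclidean or Frobenius.

Fix $\rho\in(0,1/3]$ throughout. The *bounded saturation* assumption of [1] is $\|W_k\|_\infty\le\rho\tau$ for all $k$. It constrains the trajectory, so it does not define a class of problems on which different algorithms can be compared.

Call a cell *blocked* at $W$ if $|W_{ij}|>\rho\tau$ and $W_{ij}\,\partial_{ij}f(W)<0$, so that descent would push it further out. Let $\nabla_\rho f$ be the gradient with blocked entries set to zero, and define

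$$E_K^\rho:=\frac1K\sum_{k<K}\mathbb E\|\nabla_\rho f(W_k)\|^2\le E_K.$$

The two measures coincide when no cell is blocked, and in particular under bounded saturation.

### B. Symmetric algorithms and balanced wear

At iteration $k$, the pipeline gives each layer a *stash* $\{(\delta_b,x_b)\}_{b\le B}$ from $B$ fresh independent samples. The signals may be computed with any of $W_0,\dots,W_k$. A *rule* is a randomized map from the stash to a finite list of rank-updates $\Delta_1,\Delta_2,\dots$.

A rule is *symmetric* if, in distribution:

- permuting the coordinates of all $\delta_b$, or of all $x_b$, permutes the rows, or the columns, of the updates accordingly;
- negating all $\delta_b$ negates the updates.

A *symmetric algorithm* chooses a symmetric rule before each iteration. The choice may depend on the whole history, including the weights. The algorithm has *step* $\eta\le1$ if $\sum_t|\Delta_t|\le\eta\tau$ entrywise in every iteration.

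All three pipelines of [1] are symmetric, with step $O(K^{-1/2})$ for fixed $B$. Clipping, sign updates and truncated SVD of the batch gradient, with random tie-breaking, are also symmetric. Momentum and auxiliary arrays are not, because they carry information about individual rows between iterations.

For such methods we use a different condition. The *wear* of a window of consecutive rank-updates is the matrix $\sum_t|\Delta_t|/\tau$. A sequence is *$\kappa$-balanced* if, in every window, the largest entry of the wear is at most $\kappa(1+\text{its smallest entry})$. This condition does not restrict how the updates are computed.

### C. Unanimous rank-update

A *vote* is a pair $(a_l,a'_l)$ of sign vectors, indexed by the rows and the columns of a layer. Given $n$ votes, let $\bar a_i$ be the common value of $[a_1]_i,\dots,[a_n]_i$ if they all agree, and $0$ otherwise. Define $\bar a'$ in the same way. The algorithm `Analog-SGD-UV` runs the synchronous pipeline and applies to each layer the single update

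$$\Delta=-\alpha Z,\qquad Z=\frac{4^{n-1}}{n}\,H\odot(\bar a\otimes\bar a'). \tag{3}$$

The scale $H\ge0$ has rank one, so $Z$ has rank at most one. We use two kinds of votes.

**Rounded votes.** Let $h_m$ bound the entries of the sample gradients at layer $m$, and set $H\equiv h_m$. Vote $l\le n\le B$ uses only micro-batch $l$. Draw independent row signs with means $[\delta_l]_i/\|\delta_l\|_\infty$, where $0/0=0$, and column signs with means $[x_l]_j\|\delta_l\|_\infty/h_m$. Multiply both vectors by one uniformly random sign. The total work is $O(n)$ per row and column.

**Projected votes.** Rescale each pair so that $\|\delta_b\|=\|x_b\|$, keeping its outer product. Define vectors in $\mathbb R^B$ by $p_i=B^{-1/2}([\delta_b]_i)_b$ and $p'_j=B^{-1/2}([x_b]_j)_b$. For independent $\gamma_l\sim\mathcal N(0,I_B)$, set

$$[a_l]_i=\operatorname{sign}\langle p_i,\gamma_l\rangle,\qquad [a'_l]_j=\operatorname{sign}\langle p'_j,\gamma_l\rangle,\qquad H_{ij}=\|p_i\|\,\|p'_j\|.$$

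## III. Convergence & Lower-bound Analysis

### A. Assumptions

All assumptions are imposed on the box $\|W\|_\infty\le\tau$, which contains $W_0$.

**Assumption 1 (Objective).** The function $f$ is $L$-smooth, and $f(W_0)-\inf f\le F$.

**Assumption 2 (Noise).** The sample gradient is unbiased, with variance at most $\sigma^2$.

**Assumption 3 (Signal range).** Each entry of the sample gradient at layer $m$ has magnitude at most $h_m$. If layer $m$ has $d_m$ cells, the *full-scale norm* is $\Gamma:=(\sum_md_mh_m^2)^{1/2}$.

The networks of [1] satisfy these assumptions. We call a problem *regular* if $LF\le4\Gamma^2$ and $h:=\max_mh_m\le L\tau$.

### B. Convergence of the unanimous rank-update

**Theorem 1 (Rounded votes).** *Under Assumptions 1–3, use $n\le B$ rounded votes and $\alpha=\frac{2n}{\Gamma}\sqrt{F/(8^nLK)}$. Suppose $K$ is large enough that the increment size $\frac{h}{2\Gamma}\sqrt{2^nF/(LK)}$ is at most $\tau$. If no cell is blocked during the run, then*

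$$E_K\le\Gamma^2T_n(\rho)^2+\frac{3\Gamma}{n}\sqrt{\frac{8^nLF}{K}}.$$

*With no condition on the trajectory, the same bound holds for $E_K^\rho$ with $2/n^2$ in place of $T_n(\rho)^2$.*

For signals with a few large entries, $\Gamma$ can be much larger than $\sigma$. Projected votes remove this dependence by using a larger batch.

**Theorem 2 (Projected votes).** *Suppose Assumptions 1–2 and bounded saturation hold. Use $n=\lfloor\frac15\log_2K\rfloor\ge3$ projected votes, $B=16^n$ and $\alpha=16^{-n}/L$. Then*

$$E_K\le\frac{13\rho^2\sigma^2}{n^2}+\frac{20(LF+\sigma^2)}{K^{1/5}}.$$

This run uses at most $K^{9/5}$ samples.

### C. Lower bounds

Every problem below has one layer and unit-norm inputs, and satisfies Assumptions 1–3 with $\sigma\le\Gamma$. Its objective is convex, starts from $W_0=0$, and attains its minimum value $0$ at a point with $\|W^*\|_\infty\le\rho\tau$.

**Theorem 3 (Batch size).** *For every $B$ and $\rho_1\in(0,\rho)$, there is a problem with one cell, which is never blocked, on which every symmetric algorithm with step $\eta$ satisfies*

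$$E_K^\rho\ge\Gamma^2T_B(\rho_1)^2\Big(1-2K^2e^{-(\rho-\rho_1)^2/(64\eta)}\Big).$$

*The problem is regular when $\rho_1=\rho/2$.*

On this problem, $\Gamma^2T_B(\rho_1)^2=\sigma^2\sinh^2(\operatorname{artanh}(\rho_1)/B)$. For $B=1$ and $\rho_1\uparrow\rho$, this is exactly the term $\sigma^2S$ in (2).

**Theorem 4 (Number of rank-updates).** *Let $Q\ge3$, $\ell=\lceil\ln Q\rceil$ and $R=\lceil180\ell/\rho\rceil^2$. There is a regular problem of width $2^{R-1}$ with the following property. Every symmetric algorithm, with any batch size, that uses at most $Q$ rank-updates and has step $\eta\le1/(R^2(R+\ln K))$ satisfies*

$$E_K\ge\frac{\Gamma^2}{2R}=\Omega\Big(\frac{\Gamma^2\rho^2}{\log^2Q}\Big),\qquad E_K^\rho\ge\frac{\rho^2\Gamma^2}{512R}.$$

**Theorem 5 (Balanced wear).** *Let $\kappa\ge1$, $Q\ge3$, $\Lambda=\kappa(2+\ln(8/\rho))$ and $R=\lceil(32\Lambda e^\Lambda/\rho)^2\ln Q\rceil$. There is a regular problem of width $2^R=Q^{O_{\kappa,\rho}(1)}$ with the following property. Every $W$ reached by a $\kappa$-balanced sequence of at most $Q$ rank-updates satisfies*

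$$f(W)\ge\frac{f(0)}3,\qquad\|\nabla_\rho f(W)\|^2\ge\frac{\rho^2\Gamma^2}{256R}=\Omega_{\kappa,\rho}\Big(\frac{\Gamma^2}{\log Q}\Big).$$

Theorem 5 applies even if the algorithm knows $f$ in advance.

### D. Proof sketch

We state the key lemmas here. The appendices contain all proofs.

**(Step I) Descent of one cell.** Suppose the row and column signs of a vote have correlation $t$ at a cell. Then (3) gives $\mathbb EZ=HA(t)$ and $\mathbb E|Z|=HC(t)$ at that cell, where

$$A(t)=\frac{(1+t)^n-(1-t)^n}{2n},\qquad C(t)=\frac{(1+t)^n+(1-t)^n}{2n}.$$

Near $t=0$, the signal $A(t)\approx t$ is preserved, while the asymmetric term $C(t)\approx1/n$ shrinks.

**Lemma 1 (Descent).** *There is $c\in[\frac13,\frac12]$, depending only on $n$ and $\rho$, such that the following holds. Let $t,w\in[-1,1]$ and $\Phi=A(t)+wC(t)$. Then $t\Phi\ge-2c/n^2$. If also $w\operatorname{sign}(t)\ge-\rho$, then*

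$$t\Phi\ge c\,(t^2-T_n(\rho)^2),\qquad \operatorname{sign}(t)\,\Phi\ge\tfrac23|t|-\rho/n.$$

**(Step II) Reduction to the mean dynamics.** The normalized updates $z_t$ of iteration $k$ act on each cell by $w_{k+1}=(1-P_k)w_k+D_k$, where

$$P_k=\sum_t|z_t|\prod_{t'>t}(1-|z_{t'}|),\qquad D_k=\sum_tz_t\prod_{t'>t}(1-|z_{t'}|). \tag{4}$$

Thus $|D_k|\le P_k\le\eta$. Let $\mathbb E_k$ denote expectation given the history and the chosen rule. Define $\hat w_0=0$ and

$$\hat w_{k+1}=(1-\mathbb E_kP_k)\,\hat w_k+\mathbb E_kD_k\in[-1,1].$$

**Lemma 2 (Concentration).** *If $w_0=0$, then for each cell and each $\beta\in(0,2]$,*

$$\Pr\Big[\max_{k<K}|w_k-\hat w_k|\ge\beta\Big]\le2K^2e^{-\beta^2/(16\eta)}.$$

Theorem 3 follows because the likelihood ratio of $B$ samples limits $\mathbb E_kD_k/\mathbb E_kP_k$.

**(Step III) A wide hard instance.** For $0<y_0<y_1$, let $\phi_{y_0,y_1}$ be the smoothed hinge that vanishes on $[y_1,\infty)$. Its derivative is $-1$ on $(-\infty,y_0]$ and rises linearly to $0$ on $[y_0,y_1]$.

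Let $R\ge6$. Let $\Omega$ be either $\{\pm1\}^R$ or its *even half* $\{u:\prod_ru_r=1\}$, and put $N=|\Omega|$. Index rows by $u\in\Omega$ and columns by $v\in\Omega$. The vectors $\mathbf e_r(u)=u_r/\sqrt N$ are orthonormal. Draw $\xi$ uniformly from $\{\pm\mathbf e_r\}_{r\le R}$, use it as both input and label, and set

$$f(W;\xi)=\Gamma\,\phi_{y_0,2y_0}(\xi^\top W\xi),\qquad y_0=\frac{\rho\tau N}{4\sqrt R}. \tag{5}$$

Below, $\operatorname{av}$, $\operatorname{sd}$ and $\|\cdot\|_{L^p}$ denote the mean, standard deviation and norms under a uniformly random cell. Put $s(u,v)=\langle u,v\rangle$.

**Lemma 3 (Small loss requires correlation).** *Problem (5) is regular, and $f(\rho\tau\operatorname{sign}(s))=0$. If $\|w\|_\infty\le1$ and $\operatorname{av}(ws)\le\rho\sqrt R/4$, then $f(W)\ge f(0)/3$ and $\|\nabla_\rho f(W)\|^2\ge\rho^2\Gamma^2/(256R)$.*

The difficulty comes from the asymmetry. By the standard bound for convex Lipschitz losses, digital SGD projected onto $\|W\|_\infty\le\rho\tau$ reaches average expected loss $f(0)/4$ in $O(R)$ steps.

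**(Step IV) Rank-updates create little correlation.** Let $\mathcal G$ be the group generated by coordinate permutations and by entrywise multiplications by elements of $\Omega$. It acts simultaneously on rows and columns. Let $\Pi$ denote averaging over $\mathcal G$.

**Lemma 4 (Symmetrized update).** *Let $\Omega$ be the even half, let $\ell\ge1$ be an integer, and let $R\ge81\ell^2$. Every rank-one $z$ satisfies*

$$\operatorname{sd}(\Pi z)\le\frac{9\ell}{\sqrt R}\max\{\|z\|_{L^1},\,e^{-\ell}\|z\|_\infty\}.$$

A symmetric rule therefore pushes all cells almost equally, and the contraction in (4) prevents the differences from accumulating. This gives Theorem 4.

For Theorem 5, let $\mathsf E_\epsilon$ denote expectation over $(u,v)$ when the pairs $(u_r,v_r)$ are independent with law $(1+\epsilon u_rv_r)/4$.

**Lemma 5 (Correlation requires uneven wear).** *Let $\Omega$ be the full cube, and let $z$ have rank one with $0\le z\le1$ and $\pi=\operatorname{av}(z)>0$. For $0<\epsilon\le1/5$,*

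$$|\operatorname{av}(zs)|\le4\epsilon\,\pi\ln(1/\pi)+(\mathsf E_\epsilon z+\mathsf E_{-\epsilon}z)/\epsilon.$$

### E. Optimal error and update complexity

In both corollaries, the algorithm may know $K$ and the constants in Assumptions 1–3.

**Corollary 1 (Asymptotic error).** *Fix $B$ and $\Gamma$. Consider symmetric algorithms with step $o(1/\log K)$, on problems in which no cell is ever blocked. Then*

$$\inf_{\rm algorithms}\ \sup_{\rm problems}\ \limsup_{K\to\infty}E_K=\Gamma^2\tanh^2\Big(\frac{\operatorname{artanh}\rho}{B}\Big).$$

*Proof.* Apply Theorem 1 with $n=B$, and Theorem 3 with $\rho_1\uparrow\rho$. ∎

**Corollary 2 (Finite horizon).** *Let $K\ge K_0(\rho)$ and $B\ge1$. Consider symmetric algorithms with step $K^{-1/4}$ and at most $K^2$ rank-updates per layer, on regular problems of any width with full-scale norm $\Gamma$. Then*

$$\inf_{\rm algorithms}\ \sup_{\rm problems}E_K^\rho=\Theta_\rho\Big(\frac{\Gamma^2}{\min\{B,\log K\}^2}\Big).$$

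*Proof.* Take $n=\min\{B,\lfloor\frac14\log_2K\rfloor\}$ in Theorem 1. By regularity, the step is at most $\sqrt{2^n/K}\le K^{-1/4}$. The error is at most $2\Gamma^2/n^2+6\Gamma^2K^{-1/8}/n=O(\Gamma^2/n^2)$. For the lower bound, use Theorem 3 with $\rho_1=\rho/2$ and Theorem 4 with $Q=K^2$. The step condition of Theorem 4 holds for large $K$, since $R=O_\rho(\log^2K)$. ∎

> **Takeaway.** A symmetric rule that sees one micro-batch cannot improve on the error $\sigma^2S$. A stash of $B$ micro-batches lowers the worst-case error by a factor of order $B^2$. On wide arrays, reaching total error $\varepsilon$ takes $\exp(\Theta_\rho(\Gamma/\sqrt\varepsilon))$ iterations of one rank-update each.

## IV. Conclusions and Limitations

This paper determines how far symmetric rank-updates can reduce the error of pipeline analog training. Unanimous voting attains the exact asymptotic error for every batch size, and the optimal order for every large horizon.

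The results concern the idealized device (1) with $\rho\le1/3$, and no simulations were run. The exact batch law is stated in terms of $\Gamma$. Its counterpart under a variance bound alone remains open. Theorems 4 and 5 have large constants and use arrays wider than the number of updates, so they do not apply when writing row by row is affordable.

We do not prove a lower bound for algorithms that are neither symmetric nor balanced. Such an algorithm can write any union of $Q$ rectangles with $Q+1$ updates. Ruling out small loss on (5) would therefore give an Arthur–Merlin communication lower bound for Gap-Hamming. To our knowledge, no super-logarithmic bound of this kind is known for an explicit problem; see [15].

## Appendix A. Proofs of Theorems 1 and 2: Unanimous rank-update

**Proof of Lemma 1.** Replacing $(t,w)$ by $(-t,-w)$ negates $\Phi$, and the case $t=0$ is immediate. So assume $t>0$. Write $T=T_n(\rho)$ and

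$$\psi(t):=A(t)-\rho C(t)=\frac{(1-\rho)(1+t)^n-(1+\rho)(1-t)^n}{2n}.$$

Then $\psi(0)=-\rho/n$, $\psi'(0)=1$ and $\psi(T)=0$. On $[0,1]$ we have $\psi'\ge1-\rho\ge\frac23$. Also, $\psi''$ is nondecreasing, with $\psi''(0)=-\rho(n-1)$ and $\psi''(T)\le0$. Hence $c:=\psi'(T)/2$ lies in $[\frac13,\frac12]$.

For every $w\ge-1$,

$$t\Phi\ge-t(1-t)^n/n\ge-1/(en^2)\ge-2c/n^2.$$

If $w\ge-\rho$, then $\Phi\ge\psi(t)\ge\frac23t-\rho/n$. It remains to prove $t\psi(t)\ge c(t^2-T^2)$. Taylor's theorem gives $\psi(t)\ge2c(t-T)-\frac{\rho n}2(t-T)^2$, so

$$t\psi(t)-c(t^2-T^2)\ge(t-T)^2(c-\rho nt/2).$$

This is nonnegative for $t\le2/n$. If $t>2/n$, then $t\ge3T$, because $T<0.35/n$. In that case,

$$t\psi(t)\ge\tfrac23t(t-T)\ge\tfrac12(t^2-T^2)\ge c(t^2-T^2).\qquad∎$$

**One iteration.** Condition on $W_k$, and for projected votes also on the stash. The votes are then independent. At each cell, the two signs of a vote are individually uniform, with some correlation $t$. Therefore $\bar a_i\bar a'_j=\pm1$ with probability $2((1\pm t)/4)^n$. It follows that, entrywise,

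$$\mathbb EZ=HA(t),\qquad\mathbb E|Z|=HC(t),\qquad\mathbb EZ^2\le8^{n-1}H^2/n^2.$$

Since $W_{k+1}-W_k=-\alpha(Z+|Z|\odot w_k)$ and $|w_k|\le1$, smoothness gives

$$\mathbb E_kf(W_{k+1})\le f(W_k)-\alpha\,\mathbb E_k\langle\nabla f(W_k),H\odot\Phi\rangle+\frac{L\alpha^28^n}{4n^2}\mathbb E_k\|H\|^2. \tag{6}$$

Here the inner product and the norm run over all layers.

**Proof of Theorem 1.** For rounded votes, $t=\partial_{ij}f(W_k)/h_m$ and $\|H\|=\Gamma$. An unblocked cell has $w\operatorname{sign}(t)\ge-\rho$. Summing Lemma 1 over the cells, with weights $h_m^2$, gives

$$\langle\nabla f(W_k),H\odot\Phi\rangle\ge c\big(\|\nabla_\rho f(W_k)\|^2-\vartheta\Gamma^2\big).$$

Here $\vartheta=T_n(\rho)^2$ if no cell is blocked, and $\vartheta=2/n^2$ is valid in general. Summing (6) over $k$ and using $c\ge\frac13$ yields

$$E_K^\rho\le\vartheta\Gamma^2+3\Big(\frac F{\alpha K}+\frac{\alpha L8^n\Gamma^2}{4n^2}\Big).$$

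Substituting $\alpha$ completes the proof. ∎

**Proof of Theorem 2.** Let $G$ be the batch gradient, so that $G_{ij}=\langle p_i,p'_j\rangle$. Put $V=\sigma^2+\|\nabla f(W_k)\|^2$. In each layer, $\|H\|=\frac1B\sum_b\|\delta_b\otimes x_b\|$. Jensen's inequality and summation over the layers give $\mathbb E_k\|H\|^2\le V$.

Where $H_{ij}>0$, Sheppard's formula gives $t=\frac2\pi\arcsin(G_{ij}/H_{ij})$. Thus $t$ has the sign of $G_{ij}$, and $|t|\ge\frac2\pi|G_{ij}|/H_{ij}$. Where $H_{ij}=0$, also $G_{ij}=0$. Since $|w_k|\le\rho$, Lemma 1 gives, entrywise,

$$GH\Phi\ge\frac4{3\pi}G^2-\frac\rho n|G|H\ge\frac15G^2-\frac{5\rho^2}{4n^2}H^2.$$

We also have $|\Phi|\le2^n/n$ and $\mathbb E_k\|G-\nabla f(W_k)\|^2\le\sigma^2/B$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E_k\langle\nabla f(W_k),H\odot\Phi\rangle\ge\frac15\|\nabla f(W_k)\|^2-\Big(\frac{5\rho^2}{4n^2}+\frac{2^n}{n\sqrt B}\Big)V.$$

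Insert this into (6) and sum over $k$. With the stated parameters and $K\ge32^n$,

$$\frac15E_K\le2^{-n}LF+\Big(\frac{5\rho^2}{4n^2}+2^{-n-1}\Big)(\sigma^2+E_K).$$

For $n\ge3$, the coefficient of $\sigma^2+E_K$ is below $\frac1{10}$. Rearranging and using $2^{-n}\le2K^{-1/5}$ proves the theorem. ∎

## Appendix B. Proof of Theorem 3: Batch size

**Proof of Lemma 2.** Let $X_k=w_k-\hat w_k$ and $\hat P=\mathbb E_kP_k$. Then $X_{k+1}=(1-\hat P)X_k+\zeta_k$, where $\zeta_k$ is $D_k-P_kw_k$ minus its conditional mean. Thus $|\zeta_k|\le4\eta$ and $\mathbb E_k\zeta_k^2\le4\eta\hat P$.

Let $|\lambda|\le1/(4\eta)$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_ke^{\lambda X_{k+1}}\le\exp\big((1-\hat P)\lambda X_k+\hat P\cdot4\lambda^2\eta\big)\le e^{\lambda X_k}+e^{4\lambda^2\eta}.$$

Hence $\mathbb Ee^{\lambda X_k}\le(k+1)e^{4\lambda^2\eta}$. Apply Markov's inequality with $\lambda=\pm\beta/(8\eta)$, and take a union bound over $k<K$. ∎

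**Stopping convention.** Each hard instance has a *linear region* $\mathcal L$, on which all sample losses are affine. In the proofs of Theorems 3 and 4, we stop issuing updates after the first iterate outside $\mathcal L$. The stopped algorithm is still symmetric. All signals that it uses, stale or not, are computed inside $\mathcal L$. Whenever the stopped run stays in $\mathcal L$ for all $k<K$, it coincides with the original run.

**Proof of Theorem 3.** Put $t=T_B(\rho_1)$ and $\rho_2=(\rho+\rho_1)/2$. Take the input $x=1$, a label $\xi\in\{\pm1\}$ with mean $t$, and

$$f(W;\xi)=\xi\,\Gamma\,\phi_{\rho_2\tau,\rho\tau}(W).$$

We have $f'\le0$ everywhere and $f'=0$ above $\rho\tau$, so the cell is never blocked. The assumptions hold with

$$h=\Gamma,\qquad \sigma^2=\Gamma^2(1-t^2),\qquad L=\frac{\Gamma}{(\rho-\rho_2)\tau},\qquad F=\Gamma\rho\tau.$$

For $\rho_1=\rho/2$, these constants make the problem regular.

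On $\mathcal L=\{w\le\rho_2\}$, the backward signals are $\delta_b=-\Gamma\xi_b$. Every batch $\boldsymbol\xi\in\{\pm1\}^B$ satisfies

$$\frac{\Pr[\boldsymbol\xi]}{\Pr[-\boldsymbol\xi]}\le\Big(\frac{1+t}{1-t}\Big)^B=\frac{1+\rho_1}{1-\rho_1}.$$

By symmetry of the rule, negating the batch exchanges the laws of the nonnegative variables $P_k+D_k$ and $P_k-D_k$. Consequently,

$$\mathbb E_k(P_k+D_k)\le\frac{1+\rho_1}{1-\rho_1}\,\mathbb E_k(P_k-D_k).$$

This rearranges to $\mathbb E_kD_k\le\rho_1\mathbb E_kP_k$. By induction, $\hat w_k\le\rho_1$ for all $k$.

Lemma 2 with $\beta=(\rho-\rho_1)/2$ bounds the probability of leaving $\mathcal L$ by $2K^2e^{-(\rho-\rho_1)^2/(64\eta)}$. On $\mathcal L$ we have $|f'|=\Gamma t$, which proves the theorem. ∎

## Appendix C. Proof of Theorem 4: Number of rank-updates

Write $m_r(w)=\operatorname{av}(w\,u_rv_r)$. Then $\mathbf e_r^\top W\mathbf e_r=\tau Nm_r(w)$ and $\sum_rm_r(w)=\operatorname{av}(ws)$.

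**Proof of Lemma 3.** We may take $h=\Gamma/N$, $L=\Gamma/y_0$ and $F=f(0)=\frac32\Gamma y_0$. Hence the full-scale norm is $\Gamma$, and the problem is regular.

The signs $u_rv_r$ are uniform, exchangeable and 4-wise independent. Thus $\operatorname{av}(s^2)=R$ and $\operatorname{av}(s^4)\le3R^2$. Hölder's inequality gives $\operatorname{av}|s|\ge\sqrt{R/3}$. For $W^*=\rho\tau\operatorname{sign}(s)$, it follows that $\mathbf e_r^\top W^*\mathbf e_r\ge\rho\tau N/\sqrt{3R}\ge2y_0$. Therefore $f(W^*)=0$.

If $\operatorname{av}(ws)\le\rho\sqrt R/4$, then the mean of $\mathbf e_r^\top W\mathbf e_r$ over $r$ is at most $y_0$. Jensen's inequality gives $f(W)\ge\Gamma y_0/2=f(0)/3$. A blocked cell contributes negatively to $\langle\nabla f(W),W-W^*\rangle$. By convexity,

$$\Gamma y_0/2\le f(W)\le\langle\nabla_\rho f(W),W-W^*\rangle\le2\tau N\|\nabla_\rho f(W)\|.$$

Substituting $y_0$ gives the last claim. ∎

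**Proof of Lemma 4.** Let $z=a\otimes a'$, and let $\nu$ be the maximum in the statement. For $J\subseteq[R]$, put $\chi_J(u)=\prod_{r\in J}u_r$, and let $\hat a(J)$ be the mean of $a\chi_J$ over $\Omega$. On $\Omega$ we have $\chi_J=\chi_{J^c}$, and the characters are otherwise orthonormal.

Set $c_d=\sum_{|J|=d}\hat a(J)\hat a'(J)$, so that $c_d=c_{R-d}$. Averaging first over multiplications and then over permutations gives

$$\Pi z=\frac12\sum_J\binom R{|J|}^{-1}c_{|J|}\,\chi_J(u\odot v).$$

By Parseval's identity,

$$\operatorname{sd}(\Pi z)^2\le\sum_{1\le d\le R/2}\binom Rd^{-1}c_d^2.$$

The hypercontractive inequality [12, Ch. 9] states that $\sum_J\epsilon^{|J|}\hat g(J)^2\le\|g\|_{L^{1+\epsilon}}^2$ for every real function $g$ on the cube and every $\epsilon\in[0,1]$. Apply it to $g=2a\mathbf 1_\Omega$, whose Fourier coefficients are $\hat a(J)$ and whose norm is at most $\sqrt2\|a\|_{L^{1+\epsilon}}$. Do the same for $a'$. The Cauchy–Schwarz inequality then yields

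$$\sum_d\epsilon^d|c_d|\le2\|z\|_{L^{1+\epsilon}}\le2\|z\|_{L^1}^{1/(1+\epsilon)}\|z\|_\infty^{\epsilon/(1+\epsilon)}\le2e^{\epsilon\ell}\nu.$$

Put $q=e^2\ell^2/R<\frac1{10}$, and recall that $\binom Rd\ge(R/d)^d$.

- For $d\le\ell$, the choice $\epsilon=d/\ell$ gives $|c_d|\le2(e\ell/d)^d\nu$. The $d$-th term is therefore at most $4q^d\nu^2$.
- The choice $\epsilon=1$ shows that the terms with $\ell<d\le R/2$ total at most $4e^{2\ell}\nu^2/\binom R\ell\le4q\nu^2$.

Altogether, $\operatorname{sd}(\Pi z)^2\le9q\nu^2\le81\ell^2\nu^2/R$. ∎

**Proof of Theorem 4.** Use problem (5) on the even half, with

$$\mathcal L=\{w: m_r(w)\le\rho/(4\sqrt R)\text{ for all }r\}.$$

Put $\theta=9\ell/\sqrt R\le\rho/20$. The step condition gives $\eta\le R^{-3}\le\theta/4$.

On $\mathcal L$, the stash consists of independent pairs $(-\Gamma\xi_b,\xi_b)$. The group $\mathcal G$ permutes the set $\{\pm\mathbf e_r\}$, so the law of the stash is invariant. By symmetry of the rule, the law of the list of updates is also invariant. Therefore $\hat w_k$ is $\mathcal G$-invariant, and so are

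$$U_k=\mathbb E_k\sum_tz_t,\qquad V_k=\mathbb E_k\sum_t|z_t|.$$

Let $\bar V_k=\operatorname{av}(V_k)$. Let $q_k$ be the conditional expected number of updates in iteration $k$, and put $\omega_k=\bar V_k+\eta q_k/Q$. Both $z_t$ and $|z_t|$ have rank at most one, and $U_k=\Pi U_k$, $V_k=\Pi V_k$. Lemma 4 and the triangle inequality give

$$\operatorname{sd}(U_k)\le\theta\omega_k,\qquad\operatorname{sd}(V_k)\le\theta\omega_k,\qquad\|V_k\|_{L^2}\le2\omega_k.$$

Every product in (4) lies in $[1-\eta,1]$. Hence, entrywise,

$$\hat w_{k+1}=(1-\bar V_k)\hat w_k+U_k-(V_k-\bar V_k)\hat w_k+Y_k,\qquad|Y_k|\le2\eta V_k.$$

Since $|\hat w_k|\le1$ and $4\eta\le\theta$, we obtain

$$\operatorname{sd}(\hat w_{k+1})\le(1-\bar V_k)\operatorname{sd}(\hat w_k)+3\theta\omega_k.$$

By induction, $\operatorname{sd}(\hat w_k)\le3\theta\big(1+\frac\eta Q\sum_{j<k}q_j\big)$. We have $\mathbb E\sum_jq_j\le Q$. By Markov's inequality, with probability at least $1-3\eta\ge\frac34$, we have $\operatorname{sd}(\hat w_k)\le4\theta$ for all $k$.

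By invariance, the $R$ numbers $m_r(\hat w_k)$ are equal. The functions $u_rv_r$ are orthonormal with mean zero. On the event above, Bessel's inequality therefore gives $m_r(\hat w_k)\le4\theta/\sqrt R$.

Apply Lemma 2 to every cell, with $\beta=\theta/\sqrt R\ge9/R$. The total failure probability is at most

$$2N^2K^2e^{-5(R+\ln K)}<\tfrac14.$$

So, with probability at least $\frac12$, we have $m_r(w_k)\le5\theta/\sqrt R\le\rho/(4\sqrt R)$ for all $r$ and all $k<K$. The run then stays in $\mathcal L$. There $\|\nabla f\|^2=\Gamma^2/R$ and Lemma 3 applies, which gives both bounds. ∎

## Appendix D. Proof of Theorem 5: Balanced wear

**Proof of Lemma 5.** Write $z=a\otimes a'$ with $a,a'\ge0$. Let $p,p'$ be the probability distributions proportional to $a,a'$. Let $\mu_r(u_{<r})$ be the conditional mean of $u_r$ under $p$, and define $\mu'_r(v_{<r})$ likewise. Allow either sign of $\epsilon$.

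Couple $p$ and $p'$ by drawing the pairs $(u_r,v_r)$ in order, with conditional probabilities

$$\tfrac14(1+\mu_ru_r)(1+\mu'_rv_r)\big(1+\epsilon(u_r-\mu_r)(v_r-\mu'_r)\big).$$

The last factor is positive. The conditional means are $\mu_r$ and $\mu'_r$, so the marginals are $p$ and $p'$. The conditional covariance is $\epsilon(1-\mu_r^2)(1-\mu_r'^2)$. In the rest of this proof, $\mathbb E$ refers to this coupling.

Any function $g(u)$ has a martingale expansion $g-\mathbb Eg=\sum_rg_r(u_{<r})(u_r-\mu_r)$, with variance $\sum_r\mathbb E[g_r^2(1-\mu_r^2)]$. The same holds for any $g'(v)$. Therefore

$$|\operatorname{Cov}(g,g')|=\Big|\epsilon\sum_r\mathbb E\big[g_rg'_r(1-\mu_r^2)(1-\mu_r'^2)\big]\Big|\le|\epsilon|\sqrt{\operatorname{Var}g\,\operatorname{Var}g'}.$$

Put $\Sigma=\sum_r\mathbb E(\mu_r^2+\mu_r'^2)$, and note that $\sum_r\mathbb E\mu_r\,\mathbb E\mu'_r=\operatorname{av}(zs)/\pi$. Applying the covariance bound to each pair $(\mu_r,\mu'_r)$ gives

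$$\epsilon\sum_r\mathbb E[\mu_r\mu'_r]\ge\epsilon\operatorname{av}(zs)/\pi-\tfrac12\epsilon^2\Sigma. \tag{7}$$

Define

$$\Xi_r=\frac{1+\epsilon(u_r-\mu_r)(v_r-\mu'_r)}{1+\epsilon u_rv_r}.$$

Then $\mathsf E_\epsilon z/\pi=\mathbb E\prod_r\Xi_r^{-1}$. Also,

$$(1-\epsilon^2)(\Xi_r-1)=\epsilon(\mu_r\mu'_r-\mu_rv_r-\mu'_ru_r)(1-\epsilon u_rv_r).$$

The conditional mean of the right side is at most $-\epsilon\mu_r\mu'_r+\frac32\epsilon^2(\mu_r^2+\mu_r'^2)$. Jensen's inequality, the bound $\ln\Xi_r\le\Xi_r-1$ and (7) now give

$$(1-\epsilon^2)\ln(\mathsf E_\epsilon z/\pi)\ge\epsilon\operatorname{av}(zs)/\pi-2\epsilon^2\Sigma.$$

The left side is at most $\mathsf E_\epsilon z/\pi$. The density of $p\otimes p'$ relative to the uniform law is at most $1/\pi$. Pinsker's inequality and the chain rule for relative entropy therefore give $\Sigma\le2\ln(1/\pi)$. Using both signs of $\epsilon$ proves the lemma. ∎

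**Proof of Theorem 5.** Use problem (5) on the full cube. By Lemma 3, it suffices to show that $\operatorname{av}(ws)\le\rho\sqrt R/4$.

Put $\lambda=\ln(8/\rho)$. Let $J$ be the shortest final window of updates in which every cell has wear at least $\lambda$. If there is no such window, let $J$ be the whole sequence. In both cases the smallest wear in $J$ is at most $\lambda+1$. By balance, the largest is at most $\Lambda$. Entrywise,

$$w=w_{\rm old}\prod_{t\in J}(1-|z_t|)+\sum_{t\in J}z_t\prod_{t'\in J,\ t'>t}(1-|z_{t'}|),$$

where $w_{\rm old}$ is the state before the window. The first term is either zero or at most $e^{-\lambda}=\rho/8$ in magnitude. Since $\operatorname{av}|s|\le\sqrt R$, it contributes at most $\rho\sqrt R/8$ to $\operatorname{av}(ws)$.

Expand the second term as $\sum_{\emptyset\ne I\subseteq J}z_I$, where $|z_I|=\prod_{t\in I}|z_t|$. Each $z_I$ is an entrywise product of rank-one matrices, so it has rank at most one. The wear bound gives, entrywise,

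$$\sum_I|z_I|\le e^\Lambda,\qquad\sum_I|I|\,|z_I|\le\Lambda e^\Lambda. \tag{8}$$

Split each $z_I$ according to the signs of its two factors. This writes it as a signed sum of four nonnegative pieces of rank at most one, which add up to $|z_I|$.

A piece of mean $\pi$ satisfies $\pi\ln(1/\pi)\le\pi|I|\ln Q+Q^{-|I|}$. Summing over all pieces, and using (8) and $\Lambda\ge5$,

$$\sum\pi\ln(1/\pi)\le\Lambda e^\Lambda\ln Q+4(1+1/Q)^Q\le2\Lambda e^\Lambda\ln Q.$$

Since (8) holds at every cell, the expectations of the pieces under $\mathsf E_\epsilon$ sum to at most $e^\Lambda$, and likewise under $\mathsf E_{-\epsilon}$. Apply Lemma 5 to each nonzero piece with $\epsilon=1/(\Lambda\sqrt{\ln Q})$. The second term contributes at most

$$8\epsilon\Lambda e^\Lambda\ln Q+\frac{2e^\Lambda}{\epsilon}\le4\Lambda e^\Lambda\sqrt{\ln Q}\le\frac{\rho\sqrt R}8.$$

Adding the two contributions completes the proof. ∎
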